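# One Step or Infinitely Many: The Length of Non-Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many experiments does a sender need when the receiver is not Bayesian? One is enough if her updating rule is divisible in the sense of Cripps (2018). We prove two results showing that otherwise no finite number is enough. Both concern regular rules that are continuous up to the boundary of the simplex. First, if a non-divisible rule treats conclusive evidence as conclusive, then for any finite state space, full-support prior and horizon, there is an environment in which that horizon strictly beats all shorter ones. Second, with two states, if a non-divisible rule is smooth and ignores uninformative signals, then there is a single judge-prosecutor game in which no finite strategy is optimal.

## 1 Introduction

A sender who faces a non-Bayesian receiver can profit from releasing information in installments. Kobayashi (2025) and Yang and Yang (2026) determine when he cannot. Under regularity conditions, one step is as good as two in every environment exactly when the receiver's rule is *divisible*, meaning that she reaches the same belief whether signals arrive together or in turn.

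Divisibility is a knife-edge property. It fails under base-rate neglect and under linear underreaction, for example. An analyst who drops it must choose a horizon, and the existing results do not say which one. A second step might capture everything that timing has to offer, or each rule might have its own finite depth. In either case a finite-horizon model would take over the role of the static one. Is some finite horizon without loss?

We show that, for broad classes of rules, the answer is no unless the static model was already without loss. Throughout, rules are *fully regular*: they satisfy Kobayashi's regularity conditions, with the support and continuity requirements extended to boundary beliefs.

Theorem 1 concerns any finite state space and any rule under which the receiver excludes exactly the states that the evidence excludes. If such a rule is not divisible, then for every full-support prior and every $n$ there is a finite-action environment in which $n+1$ steps strictly beat every shorter horizon. Suppose the rule also ignores uninformative signals. Then for every $n$ there is an environment with $|\Theta|+2$ actions in which $n$ steps are worthless and longer persuasion is profitable (Proposition 2). Nor can one reproduce the long-horizon values by pairing a finite horizon with another rule from this class (Corollary 1).

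The environments in Theorem 1 depend on $n$ and use state-dependent payoffs. Theorem 2 removes both features when there are two states. It concerns smooth rules that ignore uninformative signals, with no further restriction on the treatment of conclusive evidence. Such a rule is divisible if and only if every judge-prosecutor game has an optimal strategy of finite length. Thus any smooth departure from divisibility, however small or localized, destroys the existence of a finite optimum in a version of the leading example of the literature.

*Related Literature.* We use the persuasion model of Kamenica and Gentzkow (2011), the systematic distortions of de Clippel and Zhang (2022), and the divisibility property of Cripps (2018). The closest papers are Kobayashi (2025) and Yang and Yang (2026, Section 4.2.3), whose characterizations compare one step with two. Both use separation arguments, as does the first step of our proof of Theorem 1. Their comparison exploits the fact that after one step the receiver's belief determines the sender's. This is lost after two steps, so longer horizons need another argument. Kobayashi discusses longer horizons and notes that optimal strategies are often intractable.

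Azrieli and Das (2025) allow any finite number of steps. For receivers who never become certain, they show that sequential persuasion beats static persuasion in several standard environments. Our Proposition 3 and the first step of the proof of Theorem 2 use their observations that one signal has limited reach and that a failed attempt can be repeated. Levy, Moreno de Barreda and Razin (2022) obtain full manipulation under correlation neglect, which is not a systematic distortion.

Unboundedly long communication matters for other reasons in Aumann and Hart (2003), and in Ni, Shen and Tang (2023), where a Bayesian receiver faces a restricted set of experiments. Like the latter paper, we use value functions in the manner of Dubins and Savage (1965). Testing for a potential by examining cycles is also an old idea (see Rochet, 1987).

## 2 Framework

### 2.1 Environment

Fix a finite set of states $\Theta$ with $K=|\Theta|\ge2$. Let $\Delta$ be the set of beliefs, $\Delta^\circ$ the set of full-support beliefs, and $\Theta_x$ the support of $x$. When $\Theta=\{0,1\}$, a belief is the probability of state $1$.

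An **environment** consists of a common prior $p\in\Delta^\circ$, a compact metrizable action set $A$, and continuous utilities $u(a,\theta)$ for the receiver and $v(a,\theta)$ for the sender. At belief $x$ the receiver plays a fixed best response $\hat a(x)$. Tie-breaking matters only in Section 4.1, where it favors the sender.

### 2.2 Updating

An experiment $\sigma$ assigns to each state a distribution on a finite set of signals. The **likelihood vector** of signal $s$ is $\ell=(\sigma_\theta(s))_{\theta\in\Theta}$.

A **distortion rule** $D$ consists of maps $D_x:\Delta(\Theta_x)\to\Delta$, one for each $x\in\Delta$. A receiver with belief $x$ who sees a signal with likelihood vector $\ell$ moves to
$$G(x,\ell):=D_x\!\left(\frac{x\ell}{\langle x,\ell\rangle}\right),\qquad \langle x,\ell\rangle>0,$$
where $x\ell$ is the coordinatewise product. Rescaling $\ell$ does not affect $G$.

**Example 1.** The $\alpha$–$\beta$ rule of Grether (1980), with $\alpha,\beta>0$, is $G(x,\ell)\propto x^\alpha\ell^\beta$.

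**Example 2.** Linear underreaction (Epstein, Noor and Sandroni, 2010) is $D_x(q)=\kappa q+(1-\kappa)x$, with $\kappa\in(0,1)$.

### 2.3 Persuasion in $n$ steps

An **$n$-step strategy** chooses $n$ experiments in succession, each as a function of the earlier signals. The receiver updates after every signal and acts at the end.

The **outcome** of a strategy is $\mu=(\mu_\theta)_{\theta\in\Theta}$, where $\mu_\theta$ is the distribution of her final belief in state $\theta$. Let $\mathcal O^n(p)$ be the set of $n$-step outcomes from prior $p$. The sender is Bayesian, and his values are
$$V^n:=\sup_{\mu\in\mathcal O^n(p)}\ \sum_\theta p(\theta)\int v(\hat a(x),\theta)\,d\mu_\theta(x),\qquad V^\infty:=\sup_{n\ge1}V^n .$$

## 3 Motivating Example: Grether's $\alpha$–$\beta$ Rule

For $\alpha>1$, Kobayashi (2025, Proposition 1) finds that a second step is of no use in the standard judge-prosecutor example. Across environments the picture is different.

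**Proposition 1.** *Let the receiver follow Grether's rule with $\alpha\ne1$. For every $p\in\Delta^\circ$ and $n\ge1$, some finite-action environment with prior $p$ has $V^{n+1}>\max\{V^1,\dots,V^n\}$.*

To see the mechanism, take two states. A signal with likelihood ratio $\lambda$ moves the receiver's log odds from $y$ to $\alpha y+\beta\log\lambda$. If $y\neq0$, the informative signal with $\log\lambda=(1-\alpha)y/\beta$ leaves her belief unchanged. After $r$ such signals, the sender's log odds have moved by $r(1-\alpha)y/\beta$ and hers have not moved at all.

Now give the sender a bet that pays only if the evidence is overwhelming, and penalize him whenever the receiver ends close to certainty. With a short horizon, overwhelming evidence requires a very strong signal. Such a signal takes the receiver close to certainty, and she is unlikely to return in time. With a long horizon, the sender collects the same evidence from many moderate signals.

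Proposition 1 is a special case of Theorem 1 below.

## 4 Characterization Results

**Definition 1.** A distortion rule is **fully regular** if:

1. $\Theta_q\subseteq\Theta_{D_x(q)}\subseteq\Theta_x$ for all $x\in\Delta$ and $q\in\Delta(\Theta_x)$;
2. $G$ is continuous on $\{(x,\ell)\in\Delta\times\mathbb R_+^\Theta:\langle x,\ell\rangle>0\}$;
3. $D_x$ is one-to-one for each $x\in\Delta^\circ$.

This is Kobayashi's regularity with two additions. A state that the receiver has excluded stays excluded, and continuity holds on the whole domain of Bayes' rule. Both examples are fully regular. Section 5.1 shows that continuity at the boundary cannot be dropped.

**Definition 2.** A rule **preserves certainty** if $\Theta_{D_x(q)}=\Theta_q$ for all $x$ and $q\in\Delta(\Theta_x)$. It is **invariant under no information** if $D_x(x)=x$ for all $x\in\Delta^\circ$.

For a fully regular rule, invariance extends to all beliefs by continuity. An uninformative experiment then amounts to waiting, so $V^n$ is nondecreasing in $n$. Example 1 preserves certainty, and Example 2 is invariant under no information.

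**Definition 3** (Cripps, 2018). A rule is **divisible** if $G(G(x,\ell),\ell')=G(x,\ell\ell')$ for all $x\in\Delta^\circ$ and all strictly positive $\ell,\ell'$.

This is Kobayashi's definition written in terms of likelihoods. Grether's rule is divisible exactly when $\alpha=1$.

**Theorem 1.** *Let $D$ be fully regular and preserve certainty. The following are equivalent:*

1. *$D$ is divisible.*
2. *$V^n=V^1$ for every $n$ in every environment.*
3. *There are a prior $p\in\Delta^\circ$ and an integer $n\ge1$ such that $V^{n+1}\le\max\{V^1,\dots,V^n\}$ in every finite-action environment with prior $p$.*

In particular, if any two distinct horizons always give the same value, then all horizons do.

*Proof Sketch.* The content is $3\Rightarrow1$, and it has three parts.

First, if step $n+1$ is redundant, so is every later step. The sender can record the history of signals in tiny perturbations of the receiver's belief, so a shorter strategy that reproduces her belief also reproduces what he needs in order to continue.

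Second, within $n$ steps the evidence cannot outrun the receiver. If she surely ends in a fixed compact set of interior beliefs, the likelihood ratio conveyed by her final belief is bounded.

Third, a non-divisible rule admits a sequence of signals that returns the receiver to her starting point and yet is informative. Repeating it violates the bound.

The next result shows that a finite horizon does not even guarantee a positive share of the gains from persuasion.

**Proposition 2.** *Let $D$ be fully regular, certainty-preserving, invariant under no information, and not divisible. For every $p\in\Delta^\circ$ and $n\ge1$, there is an environment with prior $p$ and $K+2$ actions in which silence yields $0$ and*
$$V^1=\dots=V^n=0<V^\infty .$$
*The receiver's decision problem can be chosen independently of $n$.*

One might hope to absorb the effect of timing into a modified rule and keep a short horizon. Among certainty-preserving rules this also fails.

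**Corollary 1.** *Let $D$ and $D'$ be fully regular, with $D$ invariant under no information and $D'$ certainty-preserving. Suppose that, for some fixed $n$, $V^\infty$ under $D$ equals $V^n$ under $D'$ in every environment. Then $D$ is divisible, and $D_x=D'_x$ for all $x\in\Delta^\circ$.*

### 4.1 Characterization in the Judge-Prosecutor Environment

Theorem 1 leaves open the possibility that each environment, taken alone, is solved in finitely many steps. We now exclude this for smooth two-state rules.

Let $\Theta=A=\{0,1\}$. In the **judge-prosecutor environment** with prior $p$ and standard of proof $b$, where $0<p<b<1$, the receiver convicts ($a=1$) exactly when her belief is at least $b$. The sender's payoff is $v(a,\theta)=a$. We use the same name for the environments obtained by exchanging the labels of the two states.

**Definition 4.** A two-state rule is **smooth** if $(x,q)\mapsto D_x(q)$ is twice continuously differentiable on $(0,1)^2$ and $\partial_qD_x(q)>0$ at $q=x$.

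**Theorem 2.** *Let $K=2$, and let $D$ be fully regular, smooth, and invariant under no information. The following are equivalent:*

1. *$D$ is divisible.*
2. *$V^1=V^\infty$ in every judge-prosecutor environment.*
3. *Every judge-prosecutor environment has a finite $n$, possibly depending on the environment, with $V^n=V^\infty$.*

Thus a non-divisible rule of this kind has a single two-action environment, with state-independent sender preferences, in which every finite strategy is strictly improved by a longer one.

*Proof Sketch.* The prosecutor's problem reduces to maximizing the probability of convicting an innocent defendant. If finite optima always exist, then from every belief some upward and some downward move lose nothing relative to the value function.

We compare the value functions for two standards of proof by a maximum principle. The comparison shows that both are affine in the scale that makes the receiver's belief a martingale under very weak signals. Hence no signal is more effective than a succession of weak ones.

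This gives a lower bound on the likelihood ratio needed for any change of belief. The game with exchanged labels gives an upper bound. A third-order expansion shows that the two bounds are compatible only if they coincide, and their common value defines a divisible rule.

## 5 Discussion

### 5.1 Continuity at the Boundary

Take two states, and let a signal with likelihood ratio $\lambda$ move the receiver's log odds from $y$ to
$$y+(1+y^2)\log\lambda .$$
This rule is regular in Kobayashi's sense, preserves certainty, and is invariant under no information. It is not divisible: from $y=0$, two signals with $\log\lambda=1$ lead to $3$, while their product leads to $2$.

Yet two steps always suffice. The sender first uses the symmetric experiment with $\log\lambda=\pm R$. As $R\to\infty$, he learns the state with probability tending to one, and the receiver's log odds $y_1$ diverge. Any target $y^*$ then requires only $\log\lambda=(y^*-y_1)/(1+y_1^2)\to0$. Such a signal can be given probability at least $\min\{\lambda,1/\lambda\}$ in both states. Certainty of the true state can be reached by full revelation. Hence, for every $n\ge2$,
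$$V^n=\sum_\theta p(\theta)\sup_{x:\,x(\theta)>0}v(\hat a(x),\theta).$$
So a rule of depth exactly two exists once continuity at the boundary is dropped.

### 5.2 Other Rules and Open Questions

Receivers who never become certain, as in Example 2, are easier to handle, for any $K$.

**Proposition 3.** *Let $D$ be fully regular and invariant under no information, with $D_x(\Delta)\subseteq\Delta^\circ$ for all $x\in\Delta^\circ$. For every $p\in\Delta^\circ$ and $n\ge1$, some two-action environment with prior $p$ and state-independent sender preferences has $V^n=0<V^{n+1}$.*

Three questions remain. We do not know whether Theorem 2 has an analogue for $K\ge3$. For $K\geq3$ we also do not cover rules that accept some conclusive signals and doubt others. Finally, our results show that the gain from a longer horizon is positive, but they give no lower bound on its size.

## A Proofs and Lemmas

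All rules below are fully regular. Write $G_k(x;\ell_1,\dots,\ell_k)$ for the belief after $k$ successive signals. Outcomes carry the topology of weak convergence in each state. Each $\mathcal O^n(p)$ is convex, because the sender can randomize publicly within the first experiment.

### A.1 Preliminary Results

**Lemma 1.** *Fix a state $\theta$, and let $X_\theta=\{x:x(\theta)>0\}$.*

*(a) $G_k$ is continuous on $X_\theta\times\{\ell:\ell(\theta)>0\}^k$, takes values in $X_\theta$, and never enlarges the support of the initial belief.*

*(b) For a fixed horizon and fixed signal sets, $\mu_\theta$ is jointly continuous in the strategy and the initial belief $x\in X_\theta$.*

*(c) For each $n$ and $\varepsilon>0$ there is a compact set $\Lambda\subseteq\{\ell:\ell(\theta)=1\}$ with the following property. Under any strategy of at most $n$ steps, with probability at least $1-\varepsilon$ in state $\theta$, every realized $\ell$ has $\ell/\ell(\theta)\in\Lambda$.*

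*Proof.* Part (a) follows by induction from Definition 1.

For (b), history probabilities are continuous in the strategy. By (a), so is the final belief at each history with positive probability in state $\theta$. The other histories have vanishing weight under small perturbations.

For (c), the conditional expectation of $\sum_j\ell(j)/\ell(\theta)$ in state $\theta$ is at most $K$ at each step. Let $\Lambda$ consist of the vectors with $\ell(\theta)=1$ and $\sum_j\ell(j)\le nK/\varepsilon$, and apply Markov's inequality and a union bound. ∎

Call a strategy **$m$-separating** if all its likelihood vectors are strictly positive and distinct histories of length $m$ lead to distinct beliefs.

**Lemma 2.** *Fix $p\in\Delta^\circ$.*

*(a) For $1\le m\le k$, the outcomes of $m$-separating $k$-step strategies are dense in $\mathcal O^k(p)$.*

*(b) Let $\nu$ be an outcome supported on a finite set $Z\subseteq\Delta^\circ$, and attach a continuation strategy to each $z\in Z$. From any belief, continue with the strategy attached to a nearest point of $Z$. If outcomes $\nu^r$ converge to $\nu$, the continued outcomes converge as well.*

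*Proof.* (a) By splitting signals, assume that every experiment has at least two. Adding a little noise makes all likelihoods positive.

Now treat the histories of length $m-1$ one at a time. At each, perturb the next experiment so that its likelihood vectors are pairwise non-proportional and lead to no belief already used. By injectivity, the second requirement excludes finitely many directions. Together the requirements exclude a finite union of proper algebraic subsets of the set of experiments, so an arbitrarily small perturbation suffices. Apply Lemma 1(b).

(b) Let $f$ be continuous. The expectation of $f$ in state $\theta$ after continuing from $x$ is a bounded function of $x$. By Lemma 1(b), it is continuous at each point of $Z$. Its integrals against $\nu^r_\theta$ therefore converge to its integral against $\nu_\theta$. ∎

**Lemma 3** (Informative loops). *Let $D$ preserve certainty. Then $D_x$ is a homeomorphism of $\Delta$ for each $x\in\Delta^\circ$. If $D$ is not divisible, there are $x_0\in\Delta^\circ$ and strictly positive $\ell_1,\dots,\ell_k$ such that $G_k(x_0;\ell_1,\dots,\ell_k)=x_0$ and the product $\ell_1\cdots\ell_k$ is not constant across states.*

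*Proof.* The set $D_x(\Delta^\circ)$ is open by invariance of domain. It is closed in $\Delta^\circ$ because it equals $D_x(\Delta)\cap\Delta^\circ$. So it is all of $\Delta^\circ$, and the first claim follows by compactness.

Hence, for $x,y\in\Delta^\circ$, there is a strictly positive vector $\ell(x,y)$, unique up to scale, that moves $x$ to $y$. If $D$ is not divisible, there are $x,y,z$ such that $\ell(x,y)\ell(y,z)$ is not proportional to $\ell(x,z)$. The loops $x\to y\to z\to x$ and $x\to z\to x$ then have non-proportional products. At least one of these products is not constant. ∎

**Lemma 4** (Bounded evidence). *Let $D$ preserve certainty, let $X,C\subseteq\Delta^\circ$ be compact, and let $n\ge0$. There is $M\ge1$ such that every strategy of at most $n$ steps from a belief in $X$ satisfies*
$$\mu_i(E)\le M\Big(\mu_j(E)+\sum_\theta\mu_\theta(\Delta\setminus C)\Big)\qquad\text{for all }i,j\in\Theta,\ E\subseteq\Delta. \tag{1}$$

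*Proof.* We use induction on $n$. For $n=0$, take $M=1$. Let $n\ge1$.

We first claim that there is $\delta>0$ with the following property. Suppose the first signal has $\min\ell<\delta\max\ell$, and let $\theta$ maximize $\ell$. Then, conditional on this signal and on state $\theta$, the final belief lies outside $C$ with probability at least $1/2$.

To prove the claim, fix $\theta$ and a length $k\le n$. Take $\Lambda$ from Lemma 1(c) with $\varepsilon=1/2$. Consider the tuples $(x,\ell,\ell_2,\dots,\ell_k)$ such that
$$x\in X,\qquad \ell(\theta)=\max\ell=1,\qquad \ell_2,\dots,\ell_k\in\Lambda,\qquad G_k(x;\ell,\ell_2,\dots,\ell_k)\in C .$$
They form a compact set by Lemma 1(a). On this set $\min\ell>0$, since a state excluded by $\ell$ is excluded by the receiver forever. So $\min\ell$ has a positive lower bound there. Let $\delta$ be the least such bound over $\theta$ and $k$. This proves the claim.

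Call a first signal $s$ *balanced* if $\min\ell\ge\delta\max\ell$. Balanced signals lead from $X$ into a compact set $X'\subseteq\Delta^\circ$. Let $M'$ be the constant for $X'$, $C$ and $n-1$, and let $\mu^s$ be the continuation outcome after $s$. For balanced $s$,
$$\sigma_i(s)\mu_i^s(E)\le\frac{M'}{\delta}\Big(\sigma_j(s)\mu^s_j(E)+\sum_\theta\sigma_\theta(s)\mu^s_\theta(\Delta\setminus C)\Big).$$
For any other $s$, with maximizing state $\theta$, the contribution to $\mu_i(E)$ is at most
$$\sigma_\theta(s)\le2\sigma_\theta(s)\mu_\theta^s(\Delta\setminus C).$$
Summing over $s$ gives (1) with $M=M'/\delta+2$. ∎

**Lemma 5.** *Let $D$ preserve certainty, and let $\mathcal K$ be the closed convex hull of $\mathcal O^1(p)\cup\dots\cup\mathcal O^n(p)$. If $\mathcal O^{n+1}(p)\subseteq\mathcal K$, then $D$ is divisible.*

*Proof.* **Step 1: $\mathcal O^m(p)\subseteq\mathcal K$ for all $m$.** Suppose this holds for some $m\ge n+1$, and take an $m$-separating strategy with $m+1$ steps. The outcome $\nu$ of its first $m$ steps is a limit of mixtures $\nu^r$ of outcomes with at most $n$ steps. Its last experiment is a function of the receiver's belief.

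Append that experiment to $\nu^r$ as in Lemma 2(b). The results are mixtures of outcomes with at most $n+1$ steps, so they lie in $\mathcal K$. They converge to the outcome of the given strategy. Lemma 2(a) completes the induction.

**Step 2: silence keeps beliefs away from the boundary.** Let $U(x)=D_x(x)$, and fix $y\in\Delta^\circ$. By Lemma 3, one experiment moves $p$ to $y$ with probability at least some $c>0$ in every state. Follow it with $k$ uninformative steps. By Step 1, the result is an element of $\mathcal K$ that puts mass at least $c$ on $U^k(y)$ in every state.

By Lemma 1(a) and (c), there is $\eta>0$ such that all outcomes with at most $n$ steps satisfy
$$\mu_\theta(\{x:x(\theta)<\eta\})\le c/2\qquad\text{for all }\theta .$$
These sets are open, so the inequality extends to $\mathcal K$. Hence every coordinate of $U^k(y)$ is at least $\eta$, for all $k$.

**Step 3: repeating a loop.** Suppose $D$ is not divisible. Take a loop at $x_0$ from Lemma 3, with product $L$, and states $i,j$ with $L(i)>L(j)$. For $r\ge1$, consider the path that goes from $p$ to $x_0$, runs around the loop $r$ times, and then moves to a belief $z\in\Delta^\circ$ chosen below.

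Implement each move by a binary experiment with likelihood vectors $\ell$ and $\mathbf 1-\ell$, where $\ell$ is scaled to have maximum $1/2$. If the second signal occurs, call this a failure and stay silent thereafter.

Failures before the last move lead to a finite set $F\subseteq\Delta^\circ$ that does not depend on $r$ or $z$. Choose $z$ different from $U(x_0)$ and outside the countable set $\bigcup_{k\ge0}U^k(F)$. The last experiment is then informative, so its failure belief differs from $z$. Thus only the complete path ends at $z$, and the outcome $\mu^r$ satisfies
$$\frac{\mu^r_i(\{z\})}{\mu^r_j(\{z\})}=\text{const}\cdot\Big(\frac{L(i)}{L(j)}\Big)^r\longrightarrow\infty. \tag{2}$$
By Step 2, all the $\mu^r$ are supported in the interior of one compact set $C\subseteq\Delta^\circ$.

**Step 4: contradiction.** Take $M$ from Lemma 4 for $X=\{p\}$, this $C$, and $n$. Integrating (1) over level sets gives
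$$\int f\,d\mu_i\le M\Big(\int f\,d\mu_j+\sum_\theta\mu_\theta(\Delta\setminus C)\Big)$$
for continuous $f:\Delta\to[0,1]$. This holds for all mixtures of outcomes with at most $n$ steps.

By Step 1, $\mu^r$ is a limit of such mixtures. Along them the last sum tends to zero, because $\mu^r$ is supported in the interior of $C$. Hence $\mu_i^r\le M\mu_j^r$ for every $r$, contradicting (2). ∎

### A.2 Proof of Theorem 1

**$1\Rightarrow2$.** Divisibility gives $G_n(p;\ell_1,\dots,\ell_n)=G(p,\ell_1\cdots\ell_n)$ for strictly positive vectors. By Lemma 1(a), the identity extends to every history of positive probability.

So an $n$-step strategy has the same outcome as the single experiment that reports its whole history. Likewise, a single experiment followed by silence has the same outcome as that experiment alone. Hence $\mathcal O^n(p)=\mathcal O^1(p)$. This argument does not use certainty preservation.

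**$2\Rightarrow3$.** This is immediate.

**$3\Rightarrow1$.** By Lemma 5, it suffices to show that $\mathcal O^{n+1}(p)\subseteq\mathcal K$. Suppose some $\mu^*\in\mathcal O^{n+1}(p)$ lies outside $\mathcal K$. The separation theorem gives continuous functions $w_\theta$ on $\Delta$ with
$$\sum_\theta\int w_\theta\,d\mu^*_\theta>\max_{\mu\in\mathcal K}\sum_\theta\int w_\theta\,d\mu_\theta .$$
Let $A$ be a finite grid in $\Delta$, and let $\delta_\theta$ be the point mass on $\theta$. Set
$$u(a,\theta)=-\|a-\delta_\theta\|^2,\qquad v(a,\theta)=w_\theta(a)/p(\theta).$$
The best responses at $x$ are the grid points nearest to $x$. As the grid becomes fine, $w_\theta(\hat a(x))\to w_\theta(x)$ uniformly in $x$. A fine enough grid therefore gives $V^{n+1}>\max\{V^1,\dots,V^n\}$, contrary to statement 3. ∎

### A.3 Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* Use the path, the set $F$ and the states $i,j$ from Step 3 of Lemma 5. By invariance, a belief reached after a failure no longer moves.

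Choose $b<1$ exceeding $x(i)$ for every $x\in F\cup\{p,x_0\}$, and choose $z\in\Delta^\circ$ with $z(i)>b$. Scale down the likelihood vector of the last move until its failure belief $z'$ has $z'(i)<b$. This is possible because $z'\to x_0$ as the scale tends to zero. Let $\eta>0$ be smaller than every coordinate of every belief in $F\cup\{p,z,z'\}$.

The actions are a default, a bet, and one penalty action for each state $\theta$. Their expected utilities to the receiver at belief $x$ are, respectively,
$$0,\qquad x(i)-b,\qquad 4\big(1-x(\theta)/\eta\big).$$
She chooses the default on $F\cup\{p,z'\}$ and the bet at $z$. Outside $C=\{x:\min_\theta x(\theta)\ge\eta/2\}$, she chooses a penalty action.

Take $M$ from Lemma 4 for $\{p\}$, $C$ and $n$. The sender's payoffs are as follows:

- The default pays $0$.
- The bet pays $1/p(i)$ in state $i$, pays $-M/p(j)$ in state $j$, and pays $0$ otherwise.
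- Each penalty action pays $-M/p(\theta')$ in every state $\theta'$.

Apply (1) with $E$ the set of beliefs at which the bet is chosen. It shows that no strategy of at most $n$ steps earns more than $0$. Silence earns $0$. The path with $r$ loops earns $\mu_i^r(\{z\})-M\mu_j^r(\{z\})$, which is positive for large $r$ by (2). ∎

*Proof of Corollary 1.* The sets $\bigcup_k\mathcal O^k_D(x)$ and $\mathcal O^n_{D'}(x)$ are convex, the first because it is an increasing union. By the separation argument of Section A.2, they have the same closure $\mathcal K(x)$ for each $x\in\Delta^\circ$.

Take an $n$-separating $2n$-step strategy against $D'$ from $p$. Its first half has an outcome in $\mathcal K(p)$. Its continuation from each intermediate belief $z$ has an outcome in $\mathcal K(z)$. Approximate all of these by strategies against $D$, and concatenate them as in Lemma 2(b), padding with silence. The full outcome therefore lies in $\mathcal K(p)$.

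By Lemma 2(a), $\mathcal O^{2n}_{D'}(p)\subseteq\mathcal K(p)$. Lemma 5, applied to $D'$ with $2n-1$ in place of $n$, shows that $D'$ is divisible. So $\mathcal K(x)$ is the closure of $\mathcal O^1_{D'}(x)$.

Every outcome in $\mathcal O^1_{D'}(x)$ satisfies
$$x(\theta)\,\mu_\theta(dy)=(D'_x)^{-1}(y)(\theta)\sum_{\theta'}x(\theta')\,\mu_{\theta'}(dy).$$
Since $(D'_x)^{-1}$ is continuous, this identity holds throughout $\mathcal K(x)$. Apply it to a single experiment against $D$ that induces Bayesian posterior $q$ with positive probability. It gives $q=(D'_x)^{-1}(D_x(q))$. Thus $D_x=D'_x$, and $D$ is divisible. ∎

### A.4 Proof of Theorem 2

The implication $1\Rightarrow2$ was shown in Section A.2, and $2\Rightarrow3$ is immediate. Assume statement 3.

Write $G(x,\lambda)$ for the belief after a signal with likelihood ratio $\lambda=\ell(1)/\ell(0)$. For $x\in(0,1)$, this function is strictly increasing in $\lambda$, lies in $(0,1)$ for $0<\lambda<\infty$, and satisfies $G(x,1)=x$. Beliefs $0$ and $1$ are absorbing.

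In state $0$, an experiment generates a finitely supported distribution of $\lambda\in[0,\infty)$ with $\mathbb E\lambda\le1$. Every such distribution is feasible: any remaining state-$1$ probability is placed on a signal that never occurs in state $0$.

Let $h_b(x)$ be the supremum, over finite strategies from $x$, of the state-$0$ probability of ending in $[b,1]$. Then $h_b(0)=0$ and $h_b=1$ on $[b,1)$.

**Step 1: for $0<x<b$, the supremum $h_b(x)$ is attained and lies in $(0,1)$.**

We first show that $V^n$ is attained. At any history, fix the continuation strategies and rescale the likelihood vectors by nonnegative weights, subject to the two adding-up constraints. Beliefs are unaffected and the payoff is linear in the weights. Some optimal choice of weights therefore uses at most two signals. So we may restrict attention to binary experiments. The resulting strategy set is compact, and the payoff is upper semicontinuous by Lemma 1(b). By statement 3, each environment thus has a strategy that is optimal among all finite strategies.

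From any belief in $(0,b)$, repeated signals with $\lambda=2$ reach $[b,1]$ in finitely many steps. Otherwise the beliefs would converge to an interior fixed point of $G(\cdot,2)$, and there is none. Hence $h_b>0$ on $(0,b)$. It also follows that an optimal strategy never ends in $(0,b)$, since it could then be improved by continuing. Belief $0$ cannot occur in state $1$, so an optimal strategy convicts surely in state $1$.

Any strategy can be extended by playing, at each final belief in $(0,b)$, an optimal strategy for that prior. The extension convicts surely in state $1$ and does not lower the conviction probability in state $0$. Therefore, with prior $x$,
$$V^\infty=x+(1-x)h_b(x),$$
and an optimal strategy attains $h_b(x)$.

Finally, each experiment has $\lambda\le1$ with positive probability in state $0$. So under any finite strategy the belief never rises with positive probability, and $h_b(x)<1$.

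**Step 2: concavity in the natural scale.**

For every feasible distribution of $\lambda$, we have $\mathbb E\,h_b(G(x,\lambda))\le h_b(x)$. The concave envelope of $\lambda\mapsto h_b(G(x,\lambda))$ therefore equals $h_b(x)$ at $\lambda=1$. Taking a supergradient, for each $x\in(0,1)$ there is $c$ with
$$h_b(G(x,\lambda))\le h_b(x)+c(\lambda-1)\qquad\text{for all }\lambda\ge0. \tag{3}$$
Letting $\lambda\to\infty$ and setting $\lambda=0$ shows that $c\in[0,1]$.

Let $s$ be a $C^2$ function on $(0,1)$ with $s'>0$ that solves
$$s''(x)\,G_\lambda(x,1)^2+s'(x)\,G_{\lambda\lambda}(x,1)=0.$$
Put $a(x)=s'(x)G_\lambda(x,1)>0$. The differential equation says that $\lambda\mapsto s(G(x,\lambda))$ has zero second derivative at $\lambda=1$. Thus every $y$ near $x$ equals $G(x,\lambda)$ for a $\lambda$ satisfying
$$a(x)(\lambda-1)=s(y)-s(x)+o\big((s(y)-s(x))^2\big), \tag{4}$$
uniformly for $x$ in compact subsets of $(0,1)$.

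By (3) and (4), $h_b$ is locally Lipschitz on $(0,1)$. As a function of $s$, it also has nonpositive upper second symmetric derivative everywhere. By Schwarz's criterion, a continuous function with this property is concave. So $h_b$ is concave in $s$, and $c/a(x)$ is a supergradient at $x$.

Since $h_b<1$ on $(0,b)$ and $h_b=1$ on $[b,1)$, the function $h_b$ is strictly increasing on $(0,b]$. Moreover, $c>0$ whenever $x<b$.

**Step 3: lossless moves and differentiability.**

Fix $x\in(0,b)$ and take a shortest strategy attaining $h_b(x)$. Its first experiment has $\lambda\neq1$ with positive state-$0$ probability, since otherwise it could be omitted. For any $c$ satisfying (3),
$$h_b(x)\le\mathbb E\,h_b(G(x,\lambda))\le h_b(x)+c(\mathbb E\lambda-1)\le h_b(x).$$
Hence $\mathbb E\lambda=1$, and (3) holds with equality at some $\lambda^-<1$ and some $\lambda^+>1$. Call these signals *lossless* for $h_b$ at $x$. We have $G(x,\lambda^+)\le b$, because otherwise a slightly smaller $\lambda$ would violate (3).

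These equalities determine $c$ uniquely. Call it $c_b(x)$. Inequality (3) is preserved under limits in $(x,c)$ with $x$ interior. For $\lambda>0$ this follows from continuity of $h_b$, and for $\lambda=0$ it then follows from monotonicity. So $c_b$ is continuous on $(0,b)$.

A concave function with a continuous selection of supergradients is continuously differentiable. Thus $h_b$ is $C^1$ in $s$ on $(0,b)$, with nonincreasing derivative
$$m_b=c_b/a .$$
Define $m_b(b)$ and $c_b(b)$ as left limits. Then (3) also holds at $x=b$ with $c=c_b(b)$.

**Step 4: comparing two standards of proof.**

Fix $b<B<1$. We show that $h_B$ is an affine function of $h_b$ on a left neighborhood of $b$.

The sender can aim first at $b$ and then at $B$. Hence $h_B\ge h_B(b)\,h_b$ on $[0,b]$, with equality at $b$. Comparing left derivatives at $b$ gives
$$0<m_B(b)\le h_B(b)\,m_b(b).$$
So the ratio $\rho=m_B/m_b=c_B/c_b$ is continuous on $(0,b]$, and $\rho(b)\le h_B(b)$. Consequently
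$$\Psi:=h_B-\rho(b)\,h_b$$
is nonnegative on $[0,b]$, and $\Psi(0)=0$.

Let $x\in(0,b)$, let $\lambda^+$ be lossless for $h_b$ at $x$, and put $z=G(x,\lambda^+)\in(x,b]$. Applying (3) to $h_B$,
$$\int_x^z\rho\,dh_b=h_B(z)-h_B(x)\le c_B(x)(\lambda^+-1)=\rho(x)\big(h_b(z)-h_b(x)\big). \tag{5}$$
It follows that $\rho\ge\rho(b)$ on $(0,b]$. Indeed, if $\rho(x')<\rho(b)$, then the largest minimizer $x$ of $\rho$ on $[x',b]$ violates (5). Hence $\Psi$ is nondecreasing on $[0,b]$.

Now let $\lambda^-$ be lossless for $h_B$ at $b$, and put $y=G(b,\lambda^-)<b$. Then
$$h_B(y)=h_B(b)+c_B(b)(\lambda^--1),\qquad h_b(y)\le h_b(b)+c_b(b)(\lambda^--1).$$
Since $c_B(b)=\rho(b)c_b(b)$, these give $\Psi(y)\ge\Psi(b)$. So $\Psi$ is constant on $[y,b]$, and $\rho=\rho(b)$ on $(y,b]$.

For $x\in(y,b)$, inequality (5) is therefore an equality. Combining this with (4), every $x<b$ close to $b$ has a point $z\in(x,b]$ such that
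$$h_B(z)-h_B(x)=m_B(x)\big(s(z)-s(x)\big)+o\big((s(z)-s(x))^2\big)\qquad\text{as }x\uparrow b. \tag{6}$$

**Step 5: $h_B$ is affine in $s$ on $(0,B)$.**

Suppose $m_B$ is not constant. Then there are $x_1<x_2$ in $(0,B)$ and $\varepsilon>0$ such that $f=m_B+\varepsilon s$ has $f(x_2)<f(x_1)$. Let $b$ be the smallest minimizer of $f$ on $[x_1,x_2]$. Then $b>x_1$, and $f>f(b)$ on $[x_1,b)$.

For $x'\in[x_1,b)$, let $x$ maximize $f$ on $[x',b]$. Then $x<b$. Integrating $f\le f(x)$ with respect to $s$ gives, for every $z\in(x,b]$,
$$h_B(z)-h_B(x)\le m_B(x)\big(s(z)-s(x)\big)-\tfrac\varepsilon2\big(s(z)-s(x)\big)^2 .$$
As $x'\uparrow b$, this contradicts (6).

So $m_B$ is a positive constant. Since $B$ can be arbitrarily close to $1$, inequality (3) becomes
$$s(G(x,\lambda))-s(x)\le s'(x)G_\lambda(x,1)(\lambda-1)\qquad\text{for all }x\in(0,1),\ \lambda\in(0,\infty). \tag{7}$$

**Step 6: combining the two games.**

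Apply Steps 1–5 with the labels of the states exchanged. This yields a $C^2$ function $\tilde s$ with $\tilde s'>0$ such that, for all $x\in(0,1)$ and $\lambda\in(0,\infty)$,
$$\tilde s(x)-\tilde s(G(x,\lambda))\le\tilde s'(x)G_\lambda(x,1)(\lambda^{-1}-1). \tag{8}$$
Its defining equation says that $\zeta\mapsto\tilde s(G(x,1/\zeta))$ has zero second derivative at $\zeta=1$.

Change the belief coordinate to $t=t(x)$, where $t'(x)=1/G_\lambda(x,1)$. This is a $C^2$ change of variable, after which $G_\lambda(t,1)=1$. In the new coordinate, the two defining equations are
$$\frac{s''}{s'}=-G_{\lambda\lambda}(t,1),\qquad\frac{\tilde s''}{\tilde s'}=-G_{\lambda\lambda}(t,1)-2.$$
After rescaling, $s'=e^{t}w(t)$ and $\tilde s'=e^{-t}w(t)$ for a single positive $C^1$ function $w$.

Fix $t$. Write $d=G(t,\lambda)-t$ and $\omega(r)=w(t+r)/w(t)-1$. Then (7) and (8) read
$$\lambda\ge e^{d}+\int_0^d e^{r}\omega(r)\,dr,\qquad\lambda^{-1}\ge e^{-d}-\int_0^d e^{-r}\omega(r)\,dr. \tag{9}$$
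For $\lambda$ near $1$, both right-hand sides are positive. Multiplying the inequalities gives
$$1\ \ge\ 1-2\int_0^d\sinh(d-r)\,\omega(r)\,dr+O(d^4)\ =\ 1-\frac{w'(t)}{3w(t)}\,d^3+o(d^3).$$
All small values of $d$, of either sign, occur. So $w'(t)=0$.

Since $t$ was arbitrary, $w$ is constant and $\omega\equiv0$. Now (9) forces $d=\log\lambda$ for every $\lambda\in(0,\infty)$. In the original coordinate,
$$t(G(x,\lambda))=t(x)+\log\lambda .$$
Because $t$ is strictly increasing, $G(G(x,\lambda),\lambda')=G(x,\lambda\lambda')$. Thus $D$ is divisible. ∎

### A.5 Proof of Proposition 3

Let $Q_0=\{p\}$ and $Q_{k+1}=\{D_x(q):x\in Q_k,\ q\in\Delta\}$. Each $Q_k$ is a compact subset of $\Delta^\circ$ and contains every belief that can occur after $k$ steps. By continuity, the beliefs that occur with positive probability under some $k$-step strategy are dense in $Q_k$.

Fix a state $\theta$, and let $b_k=\max_{x\in Q_k}x(\theta)$. At a maximizer $x$, invariance of domain and $D_x(x)=x$ imply that $D_x(\Delta)$ contains a neighborhood of $x$. Hence $b_{k+1}>b_k$.

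Choose $b\in(b_n,b_{n+1})$. Let the receiver take action $1$ when $x(\theta)\ge b$ and action $0$ otherwise, and let $v(a,\cdot)=a$. Then $V^n=0<V^{n+1}$. ∎
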